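# Accelerated $m$-th regularization: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baes proved in 2009 that accelerated $m$-th regularization minimizes a convex function with a Lipschitz continuous $m$-th differential over a closed convex set in $\mathcal O(\epsilon^{-1/(m+1)})$ iterations. We give a short, self-contained proof of his theorem, for the same algorithm and with the same constants. One identity for powers of a Euclidean norm controls both the regularized step and the estimate functions. The induction then takes three lines, and no auxiliary minimization problem has to be solved in the analysis.

## 1 Introduction

Nesterov accelerated the cubic regularization of Newton's method by means of estimate sequences, for unconstrained problems in [Nes08] and for constrained ones in [Nes06]. Baes extended the construction to every order $m\ge 1$. His main result [Bae09, Theorem 4.2] states that, if $f$ is convex and $f^{(m)}$ is $M$-Lipschitz continuous on a closed convex set $Q$, his Algorithm 4.2 reaches the accuracy $\epsilon$ within

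$$\left\lceil \frac{2m+2}{c}\Big(\frac{\Delta}{\epsilon}\Big)^{1/(m+1)}\right\rceil \text{ iterations},\qquad \Delta:=f(x_0)-f(x^*)+\frac{M}{(m+1)!}\|x_0-x^*\|^{m+1}. \tag{1}$$

Here $x^*$ is a minimizer of $f$ on $Q$. The constant $c$, which Baes denotes by $c_{m+1}$, also enters the algorithm:

$$c:=1\ \text{ if } m=1,\qquad c:=\frac{m}{\big(1+(2m-1)^{1/(m-1)}\big)^{m-1}}\ \text{ if } m\ge2 .$$

Baes's proof keeps track of the length of the regularized step and solves a one-dimensional minimization problem inside the induction. The constant $c$ comes from a separate minimization in two variables, which requires locating a root of a polynomial.

The shortest later proofs that we know follow [Nes08]. See [WWJ16, Nes21] and, for constrained or composite problems, [AN21, Section 2] and [DN20, Lemma 4.2]. For a step from $z$ to $y$, they work with the gradient $g$ at $y$, corrected by a normal vector if there are constraints. They square a residual bound and minimize over the step length to obtain
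$$\langle g,z-y\rangle\ge C\|g\|^{(m+1)/m}.$$
A second minimization, inside the induction, produces the same power of $\|g\|$, and the two coefficients are matched. They also need a separate lemma on the uniform convexity of $\|\cdot\|^{m+1}$, whose constant $2^{1-m}$ is smaller than $c$ for $m\ge3$. Short analyses exist for other methods too, but they do not give (1): the method of [DN20] has an inner loop that costs a logarithmic factor, and that of [Doi26] is for $m=2$ and needs a bound on $\|x_0-x^*\|$.

Our purpose is to remove this machinery. We prove directly, in three lines, that a step with regularization parameter $N$ satisfies

$$\langle f'(y),y-w\rangle\le \frac{N}{(m+1)!}\|w-z\|^{m+1}\qquad\text{for all } w\in Q .$$

The induction can use this inequality as it stands. The corrected gradient, its fractional powers and both minimizations disappear. The identity behind this inequality also gives the uniform convexity, with the constant $c$.

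Several ingredients are not ours. The induction is Nesterov's, arranged as for first-order methods in [AT06] and [Bae09, Section 3]. An inequality of the above form is implicit in each of the earlier proofs, as the net result of the computations just described. The closest idea is that of Song, Jiang, and Ma [SJM19], whose general framework uses the uniform convexity of the regularizer to absorb the Taylor error. We use a *quadratic* remainder for every $m$, so that the absorption reduces to $a^2+b^2\ge2ab$. This remainder is known in the theory of Hardy inequalities (see [Sha00]), as is the best uniform convexity constant [FS08]. The proofs below use none of these results.

Section 2 contains two lemmas, and Section 3 deduces the theorem. Section 4, which the theorem does not need, treats larger weights and approximate computations. The Appendix recalls Taylor's bound and checks that the iterates exist.

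## 2 Foundation of the proof

We fix an integer $m\ge1$ and write $p:=m+1$. As in [Bae09], the norm is $\|x\|=(x^TGx)^{1/2}$ for a positive definite matrix $G$. We use the scalar product $\langle x,y\rangle:=x^TGy$ and take gradients with respect to it. This changes neither the assumptions nor the algorithm.

Let $d(x):=\|x\|^p$, and let $\chi(u,v):=d(u)-d(v)-\langle d'(v),u-v\rangle$ be its Bregman distance.

**Lemma 2.1** *For all $u,v\in\mathbb R^n$,*

$$\chi(u,v)\ge \frac p2\|v\|^{m-1}\|u-v\|^2, \tag{2}$$

$$\chi(u,v)\ge c\,\|u-v\|^p. \tag{3}$$

**Proof**
If $m=1$, then $\chi(u,v)=\|u-v\|^2$. So let $m\ge2$, $a:=\|v\|$, $b:=\|u\|$, and $t:=\|u-v\|>0$. Since $d'(v)=pa^{m-1}v$ and $2\langle v,u-v\rangle=b^2-a^2-t^2$, we have the identity

$$\chi(u,v)=E+\frac p2a^{m-1}t^2,\qquad E:=b^p-a^p-\frac p2a^{m-1}(b^2-a^2). \tag{4}$$

The convex function $s\mapsto s^{p/2}$ lies above its tangent at $a^2$. Hence $E\ge0$, which proves (2).

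For (3), we may assume by homogeneity that $a+b=1$. Then $t^p\le t^2\le1$ and $b^2-a^2=1-2a$, so (4) gives

$$\frac{\chi(u,v)}{t^p}\ \ge\ E+\frac p2a^{m-1}\ =\ ma^m+b(a^m+b^m)\ \ge\ m\Big(a^m+\frac{b^m}{2m-1}\Big)\ \ge\ c .$$

The second inequality follows from the inequality of arithmetic and geometric means:
$$mb^{m-1}=mab^{m-1}+mb^m\le a^m+(2m-1)b^m\le(2m-1)(a^m+b^m).$$
The third is Hölder's inequality:
$$1=(a+b)^m\le\Big(a^m+\frac{b^m}{2m-1}\Big)\big(1+(2m-1)^{1/(m-1)}\big)^{m-1}.$$
■

From now on, $Q\subseteq\mathbb R^n$ is closed and convex, possibly unbounded. The function $f$ is convex and $m$ times differentiable on $Q$, and attains its minimum $f^*$ on $Q$ at $x^*$. For some $M>0$, we assume that
$$\|f^{(m)}(y)-f^{(m)}(z)\|\le M\|y-z\|\qquad\text{for all } y,z\in Q,$$
in the induced tensor norm. The Taylor polynomial $T_z$ of $f$ of degree $m$ at $z$ then satisfies the usual bound

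$$\|f'(y)-T_z'(y)\|\le\frac{M}{m!}\|y-z\|^m . \tag{5}$$

We denote the regularized model at $z$ and the linearization at $y$ by

$$h_z(x):=T_z(x)+\frac{N}{p!}\,d(x-z),\qquad \ell_y(x):=f(y)+\langle f'(y),x-y\rangle .$$

**Lemma 2.2** *Let $N\ge M\sqrt{p/2}$, let $z\in Q$, and let $y$ minimize $h_z$ on $Q$. Then*

$$f(y)\le \ell_y(w)+\frac{N}{p!}\|w-z\|^p\qquad\text{for all } w\in Q. \tag{6}$$

**Proof**
Put $r:=\|y-z\|$ and $t:=\|w-y\|$. We use in turn the optimality condition $\langle h_z'(y),w-y\rangle\ge0$, the bound (5), and (2) with $u=w-z$, $v=y-z$:

$$\begin{aligned}
p!\,\langle f'(y),y-w\rangle&\le p!\,\langle f'(y)-h_z'(y),y-w\rangle\\
&\le pMr^mt+N\langle d'(y-z),w-y\rangle\\
&\le pMr^mt+N\|w-z\|^p-Nr^{m-1}\Big(r^2+\frac p2t^2\Big).
\end{aligned} \tag{7}$$

Since $N(r^2+\frac p2t^2)\ge N\sqrt{2p}\,rt\ge pMrt$, the last line is at most $N\|w-z\|^p$. ■

## 3 Regularization of any order for constrained problems

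We state the scheme with two parameters $N$ and $\beta$. Algorithm 4.2 of [Bae09] is exactly the case

$$N=(2m+1)M,\qquad \beta=\frac{c}{2m+2}. \tag{8}$$

**Algorithm 3.1**

Choose $x_0\in Q$. Set $v_0:=x_0$, $\lambda_0:=1$, and $\phi_0(x):=f(x_0)+\frac{M}{p!}d(x-x_0)$.

**For** $k\ge0$:

1. Let $\alpha_k\in(0,1)$ solve $\alpha_k^p=\beta(1-\alpha_k)\lambda_k$, and set $\lambda_{k+1}:=(1-\alpha_k)\lambda_k$.
2. Set $z_k:=\alpha_kv_k+(1-\alpha_k)x_k$.
3. Let $y_k$ minimize $h_{z_k}$ on $Q$, and set $x_{k+1}:=y_k$.
4. Set $\phi_{k+1}:=(1-\alpha_k)\phi_k+\alpha_k\ell_{y_k}$, and let $v_{k+1}$ minimize $\phi_{k+1}$ on $Q$.

**End** ■

**Theorem 3.1** *If $N\ge M\sqrt{p/2}$ and $0<\beta\le cM/N$, then for every $k\ge0$,*

$$f(x_k)-f^*\le\frac{\Delta}{\big(1+k\beta^{1/p}/p\big)^p}. \tag{9}$$

*In particular, with the parameters (8), we have $f(x_k)-f^*\le\epsilon$ as soon as $k$ reaches the number in (1).*

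**Proof**
The function $\phi_k$ is the sum of $\lambda_k\frac M{p!}d(\cdot-x_0)$ and an affine function. The optimality condition $\langle\phi_k'(v_k),u-v_k\rangle\ge0$ and (3) therefore give

$$\phi_k(u)\ge\phi_k(v_k)+\lambda_k\frac{cM}{p!}\|u-v_k\|^p\qquad\text{for all } u\in Q. \tag{10}$$

We show by induction that $\phi_k(v_k)\ge f(x_k)$, which is an equality for $k=0$. Given $u\in Q$, let $w:=\alpha_ku+(1-\alpha_k)x_k\in Q$. Then $w-z_k=\alpha_k(u-v_k)$ and $\alpha_k^p=\beta\lambda_{k+1}$, so

$$\begin{aligned}
\phi_{k+1}(u)&\ge(1-\alpha_k)f(x_k)+\alpha_k\ell_{y_k}(u)+\lambda_{k+1}\frac{cM}{p!}\|u-v_k\|^p\\
&\ge \ell_{y_k}(w)+\frac{cM}{\beta\,p!}\|w-z_k\|^p\\
&\ge f(x_{k+1}).
\end{aligned} \tag{11}$$

The first line uses (10) and the induction hypothesis, the second $f(x_k)\ge\ell_{y_k}(x_k)$, and the third (6) with $cM/\beta\ge N$. Taking $u=v_{k+1}$ completes the induction.

Since every $\ell_{y_k}$ lies below $f$, step 4 gives $\phi_k-f\le\lambda_k(\phi_0-f)$ on $Q$. Hence $f(x_k)\le\phi_k(x^*)\le f^*+\lambda_k\Delta$. By Bernoulli's inequality,

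$$\lambda_k^{-1/p}=(1-\alpha_k)^{1/p}\lambda_{k+1}^{-1/p}\le\Big(1-\frac{\alpha_k}p\Big)\lambda_{k+1}^{-1/p}=\lambda_{k+1}^{-1/p}-\frac{\beta^{1/p}}p .$$

Thus $\lambda_k^{-1/p}\ge1+k\beta^{1/p}/p$, which proves (9).

The parameters (8) satisfy both assumptions, so any $k\ge p\beta^{-1/p}(\Delta/\epsilon)^{1/p}$ gives the accuracy $\epsilon$. Taking $v=0$ in (3) shows that $c\le1$, whence $\beta^{-m}\ge(2p)^m\ge p^p$. This means that $p\beta^{-1/p}\le1/\beta=(2m+2)/c$, and (1) follows. ■

For $m=2$ we have $c=1/2$, $N=5M$, and $\beta=1/12$. This case is Theorem 4.1 of [Bae09], on cubic regularization.

## 4 Extensions and approximations

### 4.1 Larger weights

For $Q=\mathbb R^n$, Section 4.3 of [Bae09] uses a separate argument to justify the better parameters

$$N=\sqrt m\,M,\qquad\beta=\frac{cM}{K},\qquad\text{where } K:=N\Big(\frac mp\Big)^{(m-1)/2}.$$

**Proposition 4.1** *With these parameters, (9) holds for every closed convex set $Q$.*

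**Proof**
In view of (11), it is enough to prove (6) with $K$ in place of $N$. Let $s:=\|w-z\|$ and $\rho:=r\sqrt{p/m}$. The second line of (7) equals

$$\begin{aligned}
\frac{pN}2r^{m-1}\Big(s^2-r^2-t^2+\frac{2rt}{\sqrt m}\Big)
&\le\frac{pN}2r^{m-1}\Big(s^2-\frac{m-1}mr^2\Big)\\
&=K\Big(\frac p2\rho^{m-1}s^2-\frac{m-1}2\rho^p\Big)\le Ks^p .
\end{aligned}$$

The last step is the inequality $E\ge0$ with $a=\rho$ and $b=s$. ■

### 4.2 Inexact subproblems and approximate differentials

The chain (11) also shows how errors propagate. The next statement is in the spirit of [Bae09, Section 5], where the tolerances are measured differently.

**Proposition 4.2** *Let $N$ and $\beta$ be as in Theorem 3.1. Run Algorithm 3.1 with approximate minimizers $v_k,y_k\in Q$, and with affine functions $f_k$ in place of $\ell_{y_k}$. Assume that for all $k\ge0$ and $x\in Q$,*

$$\langle\phi_k'(v_k),x-v_k\rangle\ge-\delta_k,\qquad\langle h_{z_k}'(y_k),x-y_k\rangle\ge-\delta_k',\qquad \ell_{y_k}(x)-\delta_k''\le f_k(x)\le f(x),$$

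*where $(1-\alpha_k)\delta_k+\delta_k'+\alpha_k\delta_k''\le\alpha_k\epsilon$. Then (9) holds with $\epsilon$ added to its right-hand side.*

**Proof**
The inequalities (10) and (6) now hold up to the additive errors $\delta_k$ and $\delta_k'$ respectively. With $e_k:=f(x_k)-\min_Q\phi_k$, the chain (11) gives

$$e_{k+1}\le(1-\alpha_k)(e_k+\delta_k)+\delta_k'+\alpha_k\delta_k''\le(1-\alpha_k)e_k+\alpha_k\epsilon .$$

Since $e_0=0$, we get $e_k\le\epsilon$ for every $k$. As $f_k\le f$, we still have $\phi_k(x^*)\le f^*+\lambda_k\Delta$, and the sequence $(\lambda_k)$ is unchanged. ■

If $Q$ has a finite diameter $D_Q$, this covers approximate differentials. An error of norm $\eta$ in $f^{(j)}(z_k)$ adds at most $\eta D_Q^j/(j-1)!$ to $\delta_k'$. If $\|g_k-f'(y_k)\|\le\eta$, one can take $f_k(x):=f(y_k)+\langle g_k,x-y_k\rangle-\eta D_Q$ and $\delta_k'':=2\eta D_Q$.

## 5 Conclusions and outlook

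Once the regularized step is described by (6), acceleration of order $m$ has the same proof as acceleration of order one, and constraints require no extra work. The Euclidean structure enters the proof of Theorem 3.1 only through Lemma 2.1. An extension of this argument to other norms would therefore have to replace only that lemma.

## 6 Appendix: two routine verifications

*Taylor's bound.* For $m=1$, (5) is the Lipschitz assumption. For $m\ge2$, Taylor's formula for $f'$ reads

$$f'(y)-T_z'(y)=\int_0^1\frac{(1-s)^{m-2}}{(m-2)!}\Big(f^{(m)}\big(z+s(y-z)\big)-f^{(m)}(z)\Big)[y-z]^{m-1}\,ds ,$$

and (5) follows from $\int_0^1s(1-s)^{m-2}ds=\frac1{m(m-1)}$.

*Existence of the iterates.* Integrating (5) along the segment from $z$ to $x$ gives $h_z(x)\ge f^*+\frac{N-M}{p!}\|x-z\|^p$ on $Q$. So $h_z$ attains its minimum on $Q$ when $N>M$. The case $N=M$ occurs only for $m=1$, where $h_z$ is a strongly convex quadratic. Each $\phi_k$ is coercive as well. Finally, $\alpha\mapsto\alpha^p-\beta(1-\alpha)\lambda_k$ increases on $[0,1]$ from a negative value to $1$, so $\alpha_k$ exists and is unique.

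## References

[AN21] M. Ahookhosh and Y. Nesterov, *High-order methods beyond the classical complexity bounds, I: inexact high-order proximal-point methods*, arXiv:2107.05958, 2021.

[AT06] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM Journal on Optimization **16** (2006), 697–725.

[Bae09] M. Baes, *Estimate sequence methods: extensions and approximations*, Institute for Operations Research, ETH Zürich, 2009.

[DN20] N. Doikov and Y. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM Journal on Optimization **30** (2020); arXiv:1912.07972.

[Doi26] N. Doikov, *Primal acceleration of Newton's method*, arXiv:2608.21359, 2026.

[FS08] R. L. Frank and R. Seiringer, *Non-linear ground state representations and sharp Hardy inequalities*, Journal of Functional Analysis **255** (2008), 3407–3430.

[Nes06] Y. Nesterov, *Cubic regularization of Newton's method for convex problems with constraints*, CORE Discussion Paper 2006/39.

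[Nes08] Y. Nesterov, *Accelerating the cubic regularization of Newton's method on convex problems*, Mathematical Programming **112** (2008), 159–181.

[Nes21] Y. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Mathematical Programming **186** (2021), 157–183.

[Sha00] I. Shafrir, *Asymptotic behaviour of minimizing sequences for Hardy's inequality*, Communications in Contemporary Mathematics **2** (2000), 151–189.

[SJM19] C. Song, Y. Jiang, and Y. Ma, *Unified acceleration of high-order algorithms under Hölder continuity and uniform convexity*, arXiv:1906.00582, 2019.

[WWJ16] A. Wibisono, A. C. Wilson, and M. I. Jordan, *A variational perspective on accelerated methods in optimization*, arXiv:1603.04245, 2016.
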